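\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}

\title{Sharp Rates for Discrete Confounders in Lipschitz\\ Causal Image Models with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal image generator can represent an unobserved confounder by a discrete latent variable. Chen, Ruan, and Zhang recently showed that finitely many states suffice to approximate the observational and interventional image distributions to any Wasserstein accuracy $\eps$, but gave no bound on their number. We determine the worst-case number up to constant factors in two regimes, assuming that the treatment lies in $[0,1]^p$, the true image is $1$-Lipschitz in the treatment, and the generated image is $L$-Lipschitz in it. For images in $[0,1]^q$ with the maximum norm and fixed $p,q,L$, the number has order $\eps^{-p}$ if $L=1$ or $q\ge p$, and order $\eps^{-q-p/(p+1)}$ if $L>1$ and $q<p$. For images with at least $p\log_2(1/\eps)$ pixels, it has order $1+\eps^{-p}/(1+\eps L^p)$, uniformly over $L\ge1$. In both regimes the lower bounds extend to continuous confounders: in the worst case, the mutual information between confounder and treatment must reach the logarithm of the same quantity, up to an additive $O(\log\log(1/\eps))$.
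\end{abstract}

\section{Introduction}\label{sec:intro}
An image generator trained on confounded data has two distributions to account for. One is the joint distribution $P(X,I)$ of a treatment attribute $X$ and an image $I$. The other is the distribution $P_x(I)$ of images when the attribute is set to $x$ from outside~\citep{pearl,pan}. A causal generator reconciles the two through a latent variable shared by the treatment and image mechanisms. The size of this variable is chosen before training, and it limits the causal explanations that the generator can express.

When all observed variables are discrete, finitely many latent states lose nothing, and explicit sufficient numbers are known~\citep{balke,ztb}. Recent work carries this principle to continuous domains. \citet{cgp} prove that finite-state models are dense for scalar outcomes. \citet[Thm.~2.2]{crz} prove an augmented causal approximation theorem for images, on which they base a Gaussian-mixture generator. Neither theorem states a rate. The proof for images quantizes whole response functions. For Lipschitz responses to a $p$-dimensional treatment, that method gives the bound $\exp(O(\eps^{-p}))$, the covering number of the class~\citep{kt}.

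Lipschitz restrictions are natural here. Without them, partial identification by generative models can be inconsistent~\citep{tan}, and with them, informative causal bounds are available~\citep{kim,zhang}. To our knowledge, no lower bound on the number of confounder states was known in this setting. The number turns out to depend sharply on how steep the generator may be, even in the simplest case.

\medskip\noindent
\textbf{Example 1 (A cone response).} Each unit has a preferred treatment $U$, uniform on $[0,1]^p$, and selects $X=U$. The image is a single pixel that records the mismatch, $I_x=\|x-U\|_\infty$. Every observed image is therefore $0$, while every intervention gives a mean of at least $1/4$. A generator with the true Lipschitz constant $1$ needs order $\eps^{-p}$ confounder states to reach accuracy $\eps$. With Lipschitz constant $1.01$, $O(\eps^{-p/(p+1)})$ states suffice. With Lipschitz constant $5\eps^{-1-1/p}$, one state suffices, and the generator has no confounding at all. These claims are special cases of Lems.~\ref{lem:upper}--\ref{lem:cone}. \hfill$\blacksquare$

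\medskip
This paper determines how far the approximation theorem can be strengthened for treatments in $[0,1]^p$, $1$-Lipschitz targets, and $L$-Lipschitz generators. All rates are worst-case over the target. \emph{(1)~Fixed resolution.} For images in $[0,1]^q$ with the maximum norm and fixed $L$, the optimal number of states has order $\eps^{-p}$, unless $L>1$ and $q<p$, when it has order $\eps^{-q-p/(p+1)}$. \emph{(2)~States versus steepness.} For image domains that contain $\eps^{-p}$ well-separated images, the optimal number has order $1+\eps^{-p}/(1+\eps L^p)$ for all $L\ge1$ simultaneously. \emph{(3)~Continuous confounders.} In both regimes, a confounder of any type must carry nearly the logarithm of this number in mutual information with the treatment. App.~\ref{app:related} discusses related work, and App.~\ref{app:proofs} contains all proofs.

\subsection{Preliminaries}\label{sec:prelim}
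We use the models of \citet{crz}. An \emph{augmented structural causal model} (ASCM) generates latent covariates $Z$, a treatment $X\in\Omega_X$, attributes $Y$, and an image $I\in\Omega_I$, in this order, from exogenous variables. It is \emph{canonical} (a CASCM) if
\[
Z\gets f_Z(U,\mathcal E_Z),\quad X\gets f_X(Z,U,\mathcal E_X),\quad Y\gets f_Y(X,Z,U,\mathcal E_Y),\quad I\gets f_I(X,Y,Z,\mathcal E_I),
\]
where $U$ has finite support, $U$ and the four noises are mutually independent, $f_Z,f_X,f_Y$ are continuous, and $f_I$ is continuous in $(X,Y,Z)$. The block $Z$ may be empty.

The \emph{response} of a model is the random function $R(x)=I_x$, the image produced under $\mathrm{do}(X{=}x)$ with the exogenous variables held fixed. Thus $I=R(X)$, and $P_x(I)$ is the law of $R(x)$. A model is \emph{$L$-Lipschitz} if $R$ is $L$-Lipschitz almost surely. We write $(X,R,I)$ for a target $\M$ and $(\hat X,\hat R,\hat I)$ for a generator $\N$. Mutual information is denoted by $\MI$, logarithms are natural unless a base is shown, and $a\asymp b$ means that $a/b$ lies between two positive constants.

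\section{The Size of a Canonical Confounder}\label{sec:size}
We work under three assumptions.
\begin{itemize}
\item \textbf{(B1) Domains.} $\Omega_X=[0,1]^p$ carries the maximum norm. $\Omega_I$ is a compact convex subset of a normed space and has diameter at most $1$.
\item \textbf{(B2) Lipschitz target.} The target $\M$ is a $1$-Lipschitz ASCM.
\item \textbf{(B3) Lipschitz generator.} The generator $\N$ is $L$-Lipschitz, where $L\ge1$.
\end{itemize}
Both norms are written $\|\cdot\|$, and $[0,1]^q$ carries the maximum norm unless we say otherwise. (B2) and (B3) restrict only the dependence on the treatment. We say that $\N$ \emph{$\eps$-approximates} $\M$ if it meets the two criteria of \citet{crz},
\begin{align}
W_1\bigl(P(X,I;\M),P(X,I;\N)\bigr)&\le\eps,\label{eq:obs}\\
\int_{\Omega_X}W_1\bigl(P_x(I;\M),P_x(I;\N)\bigr)\,dx&\le\eps.\label{eq:int}
\end{align}
Here $W_1$ is the $1$-Wasserstein distance, and Eq.~\eqref{eq:obs} uses the sum of the two metrics.

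In a CASCM, the hidden common cause of treatment and image is the pair $S=(U,Z)$, and $\hat X$ and $\hat R$ are independent given $S$. We count the values of $S$. Counting only those of $U$ would be uninformative, since a latent $Z$ could hold a copy of the treatment.

\begin{definition}[Confounder complexity]\label{def:K}
A \emph{$d$-state} CASCM is one in which $S$ takes at most $d$ values. $K(\eps,L)$ is the least $d$ such that every $1$-Lipschitz ASCM is $\eps$-approximated by an $L$-Lipschitz $d$-state CASCM.
\end{definition}

\subsection{Sharp Rates at Fixed Resolution}
Our first result fixes the number of pixels and the Lipschitz constant.

\begin{theorem}[Fixed resolution]\label{thm:fixed}
Under (B1)--(B3), $K(\eps,L)\le\lceil2/\eps\rceil^p$ for $0<\eps\le1$. If $\Omega_I=[0,1]^q$, then as $\eps\to0$,
\begin{equation}\label{eq:kappa}
K(\eps,L)\asymp\eps^{-\kappa},\qquad
\kappa=\begin{cases}p,&L=1\text{ or }q\ge p,\\[2pt] q+\dfrac{p}{p+1},&L>1\text{ and }q<p,\end{cases}
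\end{equation}
with constants depending only on $p,q,L$.
\end{theorem}

The number of states is thus polynomial in $1/\eps$, with an upper bound that does not depend on the image resolution. For $q<p$ the exponent is discontinuous at $L=1$. With a scalar outcome, for instance, it equals $p$ at $L=1$ and is below $2$ for every $L>1$.

The second exponent has two parts. The confounder records the observed image to accuracy $\eps$, which takes $\eps^{-q}$ states. It also records the treatment to a coarse accuracy $r$, which takes $r^{-p}$ states. The spare slope $L-1$ is used to flatten the response near the recorded treatment. This changes the response by $r$ on a volume of order $r^p$, so one can afford $r^{p+1}\asymp\eps$. The main work is to show that both factors are needed for the same target (Lem.~\ref{lem:saw}).

The lower bound for $L=1$ also limits partial identification. Let $q=1$, and take the observational distribution of Example~1, in which $X$ is uniform and $I=0$. Let $\Theta^*$ be the supremum of the average response $\int\E[I_x]\,dx$ over all $1$-Lipschitz models with exactly this observational distribution. Let $\Theta_d$ be the supremum over the $d$-state CASCMs among them.

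\begin{corollary}[Finite confounders understate a causal bound]\label{cor:bounds}
$\Theta^*-\Theta_d\asymp d^{-1/p}$ for all $d\ge1$, with constants depending only on $p$.
\end{corollary}

For these data, a search over $d$-state models misses the sharp upper bound by order $d^{-1/p}$, even with unlimited samples and global optimization.

\section{Trading Confounder States for Decoder Steepness}\label{sec:trade}
Thm.~\ref{thm:fixed} sends $\eps$ to zero with everything else fixed. In image generation, the number of pixels is large compared with $\log(1/\eps)$, and the decoder may be much steeper than the truth. We describe this regime by a packing condition.
\begin{itemize}
\item \textbf{(B4) High resolution.} $\Omega_I$ contains at least $\eps^{-p}$ points at pairwise distance at least $1/2$.
\end{itemize}
For $[0,1]^q$ with the maximum norm, (B4) holds when $q\ge p\log_2(1/\eps)$. With the root-mean-square norm, it holds when $q\ge8p\log(1/\eps)$, because the Gilbert--Varshamov bound gives at least $e^{q/8}$ binary words at pairwise Hamming distance at least $q/4$.

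\begin{theorem}[States versus steepness]\label{thm:trade}
There is $\eps_0>0$ such that, under (B1)--(B4), for all $0<\eps\le\eps_0$ and all $L\ge1$,
\begin{equation}\label{eq:trade}
K(\eps,L)\asymp1+\frac{\eps^{-p}}{1+\eps L^p}.
\end{equation}
The threshold $\eps_0$ and the constants depend only on $p$. The lower bound holds already for a target in which the treatment has no effect on the image.
\end{theorem}

Eq.~\eqref{eq:trade} has three phases. Up to $L\asymp\eps^{-1/p}$, a steeper decoder saves at most a constant factor. Beyond that point, states and steepness trade off according to $KL^p\asymp\eps^{-p-1}$. From $L\asymp\eps^{-1-1/p}$ on, a bounded number of states suffices. The point at which confounding can be dropped altogether has this same order at every resolution.

\begin{theorem}[Threshold for unconfounded generators]\label{thm:one}
Assume (B1)--(B3) with $\Omega_I=[0,1]^q$ for any $q\ge1$, and let $0<\eps<20^{-p}/32$. Then $K(\eps,L)=1$ if $L\ge5\eps^{-1-1/p}$, and $K(\eps,L)\ge2$ if $L<\eps^{-1-1/p}/5120$.
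\end{theorem}

In particular, Eqs.~\eqref{eq:obs}--\eqref{eq:int} alone do not force a generator to model confounding. They do so only together with a restriction such as (B3).

\subsection{Continuous Confounders}\label{sec:cont}
The generator trained by \citet{crz} shares a Gaussian vector, as well as a cluster label, between treatment and image. Cardinality says nothing about such a confounder, so we measure its information about the treatment. Define
\[
\mathcal I(\eps,L)=\sup_{\M}\ \inf_{\N,\,S}\ \MI(\hat X;S).
\]
Here $\M$ ranges over $1$-Lipschitz ASCMs, $\N$ over $L$-Lipschitz ASCMs that $\eps$-approximate $\M$, and $S$ over all random variables given which $\hat X$ and $\hat R$ are independent.

\begin{theorem}[Confounding information]\label{thm:info}
In the setting of Eq.~\eqref{eq:kappa} or of Thm.~\ref{thm:trade}, for all sufficiently small $\eps$,
\[
\log K(\eps,L)-C\log\log(1/\eps)\ \le\ \mathcal I(\eps,L)\ \le\ \log K(\eps,L).
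\]
The constant $C$ and the range of $\eps$ depend only on $p,q,L$ in the first setting, and only on $p$ in the second.
\end{theorem}

Discrete confounders are therefore nearly optimal among all confounders in the worst case. Any architecture or regularizer that holds $\MI(\hat X;S)$ below the lower bound leaves some target unapproximated.

\section{Conclusion}
For Lipschitz responses to a continuous treatment, the approximation theorem of \citet{crz} holds with $O(\eps^{-p})$ confounder states at any image resolution. For images in $[0,1]^q$ and a fixed Lipschitz constant, this order can be improved exactly when $L>1$ and $q<p$, and then exactly to $\eps^{-q-p/(p+1)}$. At high resolution, Thm.~\ref{thm:trade} gives the full dependence on $L$. For fixed $q$, we have not determined the rate when $L$ grows with $1/\eps$ below the threshold of Thm.~\ref{thm:one}, or the crossover when $q<p$ and $L$ tends to $1$ with $\eps$.

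\begin{thebibliography}{99}
\bibitem[Ahlswede et~al.(1976)]{agk} R.~Ahlswede, P.~G\'acs, and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 34, 1976.
\bibitem[Arias-Castro et~al.(2005)]{dots} E.~Arias-Castro, D.~Donoho, X.~Huo, and C.~Tovey. Connect the dots: how many random points can a regular curve pass through? \emph{Advances in Applied Probability}, 37, 2005.
\bibitem[Balke and Pearl(1997)]{balke} A.~Balke and J.~Pearl. Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association}, 92, 1997.
\bibitem[Chen et~al.(2026)]{crz} J.~Chen, K.~Ruan, and J.~Zhang. A causal bootstrap for diverse image generation under unobserved confounding. arXiv:2606.21806, 2026.
\bibitem[Finkelstein et~al.(2021)]{fink} N.~Finkelstein, B.~Zjawin, E.~Wolfe, I.~Shpitser, and R.~W. Spekkens. Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables. arXiv:2107.07087, 2021.
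\bibitem[Ilse et~al.(2021)]{ilse} M.~Ilse, P.~Forr\'e, M.~Welling, and J.~M. Mooij. Combining interventional and observational data using causal reductions. arXiv:2103.04786, 2021.
\bibitem[Jiang et~al.(2023)]{jiang} Z.~Jiang, L.~Wei, and M.~Kocaoglu. Approximate causal effect identification under weak confounding. In \emph{ICML}, 2023.
\bibitem[Kim et~al.(2018)]{kim} W.~Kim, K.~Kwon, S.~Kwon, and S.~Lee. The identification power of smoothness assumptions in models with counterfactual outcomes. \emph{Quantitative Economics}, 9, 2018.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem[Pan and Bareinboim(2024)]{pan} Y.~Pan and E.~Bareinboim. Counterfactual image editing. In \emph{ICML}, 2024.
\bibitem[Pearl(2000)]{pearl} J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2000.
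\bibitem[Salmona et~al.(2022)]{salmona} A.~Salmona, V.~de~Bortoli, J.~Delon, and A.~Desolneux. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476, 2022.
\bibitem[Tan et~al.(2024)]{tan} J.~Tan, J.~Blanchet, and V.~Syrgkanis. Consistency of neural causal partial identification. In \emph{NeurIPS}, 2024.
\bibitem[Zhang(2026)]{zhang} J.~Zhang. Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278, 2026.
\bibitem[Zhang et~al.(2022)]{ztb} J.~Zhang, J.~Tian, and E.~Bareinboim. Partial counterfactual identification from observational and experimental data. In \emph{ICML}, 2022.
\bibitem[Zhang et~al.(2026)]{cgp} J.~Zhang, J.~Chen, and E.~Bareinboim. Causal Gaussian processes for robust treatment effect evaluation with unobserved confounding. arXiv:2606.21809, 2026.
\bibitem[Zjawin et~al.(2021)]{zjawin} B.~Zjawin, E.~Wolfe, and R.~W. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.
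\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}
\textbf{Canonical representations.} The closest work is that of \citet{crz}, whose models and error criteria we adopt. \citet{ilse} replace an arbitrary confounder by one with values in the treatment domain, and Lem.~\ref{lem:upper}(a) is a quantized form of their reduction. \citet[Example~2]{cgp} overwrite a response at finitely many treatments, which an integrated error does not detect. Lem.~\ref{lem:upper}(c) is a Lipschitz version of that device in which one state serves many treatments.

\medskip\noindent
\textbf{Lipschitz causal models.} \citet{tan} bound the network size that suffices to approximate a Lipschitz causal model using continuous shared noise. They also show that partial identification can be inconsistent without Lipschitz regularization, a phenomenon related to Thm.~\ref{thm:one}. Their networks are allowed a larger Lipschitz constant than the target, as in our case $L>1$. \citet{kim} and \citet{zhang} derive causal bounds under smoothness with no restriction on the size of the confounder. The value $\Theta^*$ in Cor.~\ref{cor:bounds} is an averaged instance of their smooth-treatment-response bound.

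\medskip\noindent
\textbf{Lower bounds for hidden variables.} \citet{zjawin} and \citet{fink} derive constraints on hidden cardinality and entropy from discrete observed distributions. \citet{jiang} use the fact that the confounder's entropy bounds the information between treatment and response. We start from the same conditional independence, and the information bound in Lem.~\ref{lem:list} is a form of Fano's inequality for lists~\citep{agk}. Outside causal inference, \citet{dots} count the random points that a Lipschitz graph can visit, and \citet{salmona} show that multimodal targets force steep generators. Our lower bounds combine an interpolation count with a second constraint, which comes from the interventional distributions.

\section{Proofs}\label{app:proofs}
App.~\ref{app:upper} gives three constructions. App.~\ref{app:list} reduces the lower bounds to a counting problem, which App.~\ref{app:hard} solves for three targets. The remaining subsections assemble the results.

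For an integer $m\ge1$, we partition $\Omega_X$ into $m^p$ \emph{cells} of side $h=1/m$, indexed by $t\in\{0,\dots,m-1\}^p$. The cell containing $x$ is $T(x)$. Integrals in $x$ are over $\Omega_X$. We often use the fact that a ball of radius $\rho$, centered in a cube of side at least $\rho$, meets that cube in volume at least $\rho^p$.

\subsection{Three Constructions}\label{app:upper}
To build a $d$-state CASCM, it suffices to give a $d$-valued variable $U$ and a pair $(\hat X,\hat R)$ that is independent given $U$, with $\hat R$ being $L$-Lipschitz. Indeed, let $\mathcal E_X$ list one draw of $\hat X$ given $U=u$ for each $u$, and let $\mathcal E_Y$ independently do the same for $\hat R$. Take $Z$ empty and $I=Y$, and set $f_X(u,e)=e_u$ and $f_Y(x,u,e)=e_u(x)$. These maps are continuous when responses carry the uniform norm.

The noises can even be taken scalar. By the Arzel\`a--Ascoli theorem, each ranges over a compact convex subset of a normed space. By the Hahn--Mazurkiewicz theorem, such a set is a continuous image of $[0,1]$, and taking the least preimage gives a Borel right inverse.

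\begin{lemma}\label{lem:upper}
Assume (B1)--(B2) and $0<\eps\le1$. Then $\M$ is $\eps$-approximated by an $L$-Lipschitz $d$-state CASCM in each of the following cases.
\begin{enumerate}
\item[(a)] $L\ge1$ and $d=\lceil2/\eps\rceil^p$.
\item[(b)] $L>1$, $\Omega_I=[0,1]^q$, and $d=b^p\lceil1/\eps\rceil^q$, where $b=\bigl\lceil(\tfrac{2L}{L-1})^{p/(p+1)}\eps^{-1/(p+1)}\bigr\rceil$. If $I$ is constant, $d=b^p$ suffices.
\item[(c)] $a=\lfloor\eps^{1/p}(L-1)/2\rfloor\ge1$ and $d=\lceil1/(\eps a)\rceil^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m=\lceil2/\eps\rceil$, $U=T(X)$, and $\hat R=R$. Given $U$, draw $\hat X$ from the conditional law of $X$, independently of $(X,R)$. The interventional distributions are unchanged, and
\[
\|X-\hat X\|+\|R(X)-R(\hat X)\|\le2/m\le\eps.
\]

(b) Partition $\Omega_X$ into blocks of side $1/b$ and $\Omega_I$ into boxes of side $1/\lceil1/\eps\rceil$. Let $U$ record the block of $X$ and the box of $I$. If $I$ is constant, only one box occurs. Put $\lambda=L-1$, and define a random map $\psi$ by
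\[
\tau(x)=\bigl(\tfrac1b-\lambda\,(\|x-X\|-\tfrac1b)_+\bigr)_+,\qquad
\psi_l(x)=X_l+\operatorname{sgn}(x_l-X_l)\bigl(|x_l-X_l|-\tau(x)\bigr)_+ .
\]
Each $\psi_l(x)$ lies between $X_l$ and $x_l$, so $\psi$ maps $\Omega_X$ to itself. Soft thresholding is $1$-Lipschitz in its argument and in its threshold, and $\tau$ is $\lambda$-Lipschitz. Hence $\psi$ is $L$-Lipschitz. Moreover, $\|\psi(x)-x\|\le1/b$ everywhere, $\psi(x)=X$ when $\|x-X\|\le1/b$, and $\psi(x)=x$ when $\|x-X\|\ge L/(\lambda b)$.

The response $\hat R=R\circ\psi$ is therefore $L$-Lipschitz, and
\[
\int\|\hat R(x)-R(x)\|\,dx\le\frac1b\Bigl(\frac{2L}{\lambda b}\Bigr)^p\le\eps,
\]
which gives Eq.~\eqref{eq:int}. Given $U$, draw $(\hat X,I')$ from the conditional law of $(X,I)$, independently of $(X,R)$. Since $\hat X$ and $X$ share a block, $\hat R(\hat X)=R(X)=I$. Since $I$ and $I'$ share a box, $\|\hat R(\hat X)-I'\|\le\eps$. The pair $(\hat X,I')$ has the target's observational law, which gives Eq.~\eqref{eq:obs}.

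(c) Let $b=\lceil1/(\eps a)\rceil$ and $m=ab\ge1/\eps$, and let $x_t$ be the center of cell $t$. Put $\hat X=x_{T(X)}$ and $U=T(X)\bmod b$, taken coordinatewise. Independently of $X$, draw a copy $\tilde R$ of $R$, and for each cell an image $V_t$ from the law of $I$ given $T(X)=t$. For null cells, $V_t$ is arbitrary. Define
\[
w_t(x)=\bigl(1-(L-1)\|x-x_t\|\bigr)_+,\qquad
\hat R(x)=\tilde R(x)+\sum_{t\equiv U\ (\mathrm{mod}\ b)}w_t(x)\bigl(V_t-\tilde R(x)\bigr).
\]
Then $\hat X$ and $\hat R$ are independent given $U$. The sum has $a^p$ terms. Their centers are at least $1/a\ge2/(L-1)$ apart, so at most one term is nonzero at any $x$. By convexity, $\hat R(x)\in\Omega_I$. For $x,x'$ in the support of one term,
\[
\hat R(x)-\hat R(x')=(1-w_t(x))\bigl(\tilde R(x)-\tilde R(x')\bigr)+\bigl(w_t(x)-w_t(x')\bigr)\bigl(V_t-\tilde R(x')\bigr),
\]
which has norm at most $L\|x-x'\|$. Cutting a segment at the boundaries of the supports shows that $\hat R$ is $L$-Lipschitz on $\Omega_X$.

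The responses $\hat R$ and $\tilde R$ differ on a volume of at most $a^p(2/(L-1))^p\le\eps$, which gives Eq.~\eqref{eq:int}. Finally, $(\hat X,\hat R(\hat X))=(x_{T(X)},V_{T(X)})$ has the law of $(x_{T(X)},I)$. Since $\|x_{T(X)}-X\|\le\eps$, Eq.~\eqref{eq:obs} follows.
\end{proof}

\subsection{From Short Lists to Lower Bounds}\label{app:list}
Each lower bound shows that the generator's response confines its treatment to a short list of cells. Only the confounder can create this dependence. In this subsection and the next, we assume that
\begin{equation}\label{eq:standing}
X\text{ is uniform on }\Omega_X,\qquad \N\text{ satisfies Eq.~\eqref{eq:obs}},\qquad 0<\delta\le\tfrac18,\qquad \eps m\le\frac{\delta^2}{8p}.
\end{equation}
A \emph{list of size $n$} is a measurable map $A$ from responses to sets of cells such that
\[
P\bigl(T(\hat X)\in A(\hat R)\bigr)\ge1-2\delta\qquad\text{and}\qquad\E|A(\hat R)|\le n.
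\]

Couple $(X,I)$ and $(\hat X,\hat I)$ optimally in Eq.~\eqref{eq:obs}. For $v>0$, the cells of $X$ and $\hat X$ can differ only if $X$ is within $v$ of the boundary of its cell or $\|X-\hat X\|\ge v$. Taking $v=\delta/(4pm)$ gives
\begin{equation}\label{eq:cell}
P\bigl(T(X)\ne T(\hat X)\bigr)\le2pmv+\eps/v\le\delta.
\end{equation}

\begin{lemma}\label{lem:list}
Assume Eq.~\eqref{eq:standing}, suppose a list of size $n$ exists, and let $\hat X$ and $\hat R$ be independent given $S$. Then
\[
\MI(\hat X;S)\ge(1-4\delta)\log\frac{m^p}{2n}-\log2.
\]
If $S$ takes at most $d$ values, then $d\ge m^p/(8n)$.
\end{lemma}

\begin{proof}
Let $B$ be the set of cells $t$ with $P(T(\hat X)=t)>2m^{-p}$. Then $P(T(X)\in B)\le\frac12P(T(\hat X)\in B)$, so Eq.~\eqref{eq:cell} gives $P(T(\hat X)\in B)\le2\delta$. Consider the event
\[
G=\{(x,r):T(x)\in A(r)\setminus B\}.
\]
Its probability $\alpha$ under the law of $(\hat X,\hat R)$ is at least $1-4\delta\ge1/2$. Its probability $\beta$ under the product of the two marginals is at most $2n/m^p$. Two applications of the data-processing inequality give
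\[
\MI(\hat X;S)\ge\MI(\hat X;\hat R)\ge\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\ge\alpha\log\frac1\beta-\log2,
\]
which proves the first claim.

For the second, let $\pi_s=P(S=s)$, let $\mu_s$ and $\nu_s$ be the conditional laws of $\hat X$ and $\hat R$, and put $\alpha_s=(\mu_s\otimes\nu_s)(G)\le1$. Conditional independence gives $\alpha=\sum_s\pi_s\alpha_s$. Keeping the diagonal terms and applying the Cauchy--Schwarz inequality,
\[
\beta=\sum_{s,s'}\pi_s\pi_{s'}(\mu_s\otimes\nu_{s'})(G)\ge\sum_s(\pi_s\alpha_s)^2\ge\frac{\alpha^2}{d}.
\]
Hence $d\ge\alpha^2/\beta\ge m^p/(8n)$.
\end{proof}

Two of our targets have $I=\varphi(T(X))$ for a map $\varphi$ from cells to images. For these we use the \emph{matching list}
\begin{equation}\label{eq:match}
A(r)=\{t:\ \|r(x)-\varphi(t)\|\le h\text{ for some $x$ in the closure of cell }t\},
\end{equation}
and we call such an $x$ a \emph{witness} for $t$. The condition $t\in A(r)$ is closed in $r$, so $A$ is measurable. Markov's inequality gives $P(\|I-\hat I\|>h)\le\eps m\le\delta$. Together with Eq.~\eqref{eq:cell}, this shows that $\hat X$ is a witness for $T(\hat X)$ with probability at least $1-2\delta$. Only $\E|A(\hat R)|$ then remains to be bounded.

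For that purpose we use Eq.~\eqref{eq:int} in the following form. If $g(x,y)$ is bounded, measurable, and $1$-Lipschitz in $y$, then
\begin{equation}\label{eq:test}
\Bigl|\E\int g(x,\hat R(x))\,dx-\E\int g(x,R(x))\,dx\Bigr|\le\eps.
\end{equation}

\subsection{Three Hard Targets}\label{app:hard}
In each target below, $X$ equals a uniform exogenous variable, $Z$ is empty, $I=Y$, and $R$ is a measurable function of that exogenous variable. We write $e_1$ for the first coordinate vector.

\paragraph{The cone.} Let $\Omega_I=[0,1]^q$ and $R(x)=\|x-X\|\,e_1$, so that $I=0$. The function $F(z)=\int\|x-z\|\,dx$ is $1$-Lipschitz. By Eq.~\eqref{eq:test}, every $\eps$-approximation satisfies
\begin{equation}\label{eq:mean}
\E\int\hat R_1(x)\,dx\ge\E F(X)-\eps.
\end{equation}

\begin{lemma}\label{lem:cone}
For the cone, assume Eqs.~\eqref{eq:standing} and \eqref{eq:mean}, and let $\N$ be $1$-Lipschitz. Then there is a list of size $(4\cdot16^p+2)^p$.
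\end{lemma}

\begin{proof}
We first show that $\hat R_1$ is close to a cone with apex $\hat X$. Since $\hat R$ is $1$-Lipschitz,
\[
\sigma(x):=\hat I_1+\|x-\hat X\|-\hat R_1(x)\ge0.
\]
Eq.~\eqref{eq:obs} gives $\E\hat I_1\le\eps$ and $\E[\hat I_1+F(\hat X)]\le\E F(X)+\eps$. With Eq.~\eqref{eq:mean}, the latter gives $\E\int\sigma\le2\eps$. Therefore
\[
\E\int\bigl|\hat R_1(x)-\|x-\hat X\|\bigr|\,dx\le\E\hat I_1+\E\int\sigma\le3\eps.
\]
Let $A(r)$ consist of the cells whose closure contains a point $z$ with $\int|r_1(x)-\|x-z\||\,dx\le h$. This condition is closed in $r$. By Markov's inequality, $T(\hat X)\notin A(\hat R)$ has probability at most $3\eps m\le2\delta$.

We next show that cones with different apexes are separated. For $z,z'\in\Omega_X$ and $D=\|z-z'\|$,
\begin{equation}\label{eq:sep}
\int\bigl|\|x-z\|-\|x-z'\|\bigr|\,dx\ge\tfrac12\,16^{-p}D.
\end{equation}
If $D>1/4$, the integrand is at least $D-1/8\ge D/2$ whenever $\|x-z'\|\le1/16$, which proves the claim. If $D\le1/4$, then after permuting coordinates, reflecting, and exchanging $z$ and $z'$, we may assume $z_1'=z_1+D$ and $z_1+z_1'\le1$. Thus $z_1'\le5/8$. Consider the points with $x_1\ge7/8$ and $|x_l-z_l'|\le1/4$ for all $l\ge2$. They have volume at least $4^{-p}/2$. They satisfy $\|x-z'\|=x_1-z_1'$, and hence $\|x-z\|\ge\|x-z'\|+D$. This proves Eq.~\eqref{eq:sep}.

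By Eq.~\eqref{eq:sep}, any two points $z$ that qualify for the same $r$ are within $4\cdot16^ph$ of each other. All such points lie in a box of that side, which meets at most $(4\cdot16^p+2)^p$ closed cells.
\end{proof}

\paragraph{The sawtooth.} Let $\Omega_I=[0,1]^q$, $k=\min(p,q)$, and $\Lambda=2L+3$. We factor $m=ab$ as follows. If $q\ge p$, put $b=1$ and $a=m$. If $q<p$, require $m=b^{p+1}$ for an integer $b$, and put $a=b^p$. Assume $a\ge16\Lambda$, and let $a'=\lfloor a/(8\Lambda)\rfloor\ge a/(16\Lambda)$.

Write each cell as $t=ai+j$. Here $i\in\{0,\dots,b-1\}^p$ indexes a \emph{block} of side $1/b$, and $j\in\{0,\dots,a-1\}^p$ is the position within the block. For $l\le k$, let $\gamma_l(t)$ be the $l$th base-$b$ digit of $j_p$ if $q<p$, and let $\gamma_l(t)=0$ if $q\ge p$. Define
\[
\varphi_l(t)=\frac{\gamma_l(t)}b+\Lambda h\,(j_l\bmod a')\quad(l\le k),\qquad\varphi_l(t)=0\quad(l>k),
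\]
\[
R(x)=\varphi(T(X))+\min\Bigl\{\|x-X\|,\frac3{8b}\Bigr\}\,e_1 .
\]
Since $\Lambda ha'\le1/(8b)$, every coordinate of $\varphi$ lies in the union of stripes
\[
\Sigma=\bigcup_{\gamma=0}^{b-1}\Bigl[\frac\gamma b,\ \frac\gamma b+\frac1{8b}\Bigr].
\]
Thus $R$ takes values in $[0,1]^q$, it is $1$-Lipschitz, and $I=\varphi(T(X))$. The observed image varies too fast for an $L$-Lipschitz response to follow it within a block. In addition, most interventions move the image off the stripes, which prevents a response from serving many blocks.

\begin{lemma}\label{lem:saw}
For the sawtooth, assume Eqs.~\eqref{eq:standing} and \eqref{eq:int}, and let $\N$ be $L$-Lipschitz. Then the matching list has size $n=Ca^pm^{-k}$, where $C$ depends only on $p,q,L$. Consequently,
\[
\frac{m^p}{n}=\frac{b^pm^k}{C}=\begin{cases}m^p/C,&q\ge p,\\ m^{q+p/(p+1)}/C,&q<p.\end{cases}
\]
\end{lemma}

\begin{proof}
Fix an $L$-Lipschitz response $r$. We first bound the number of listed cells in one block. Divide the block into \emph{teeth}: two cells lie in the same tooth if they have the same $j_l$ for all $l>k$ and the same $\lfloor j_l/a'\rfloor$ for all $l\le k$. Cells in one tooth have the same digits $\gamma_l$, because $p>k$ when $q<p$. If $t\ne t'$ lie in one tooth and $D=\|t-t'\|_\infty\ge1$, then $\|\varphi(t)-\varphi(t')\|=\Lambda hD$. If both were listed, their witnesses would be at most $(D+1)h$ apart, and so
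\[
\Lambda hD\le L(D+1)h+2h\le(2L+2)hD.
\]
This contradicts $\Lambda=2L+3$. Each tooth therefore contains at most one listed cell. For each value of $(j_l)_{l>k}$, there are $\lceil a/a'\rceil^k\le(16\Lambda+1)^k$ teeth.

If $q\ge p$, this bounds the number of listed cells by $(16\Lambda+1)^p$. Suppose $q<p$. Two listed cells of the block satisfy $\|\varphi(t)-\varphi(t')\|\le L/b+2h$, so
\[
|\gamma_l(t)-\gamma_l(t')|\le L+\tfrac2a+\tfrac18\le L+1\qquad(l\le q).
\]
Among the listed cells, the vector $(\gamma_1,\dots,\gamma_q)$ thus takes at most $(L+2)^q$ values. Each of them is produced by exactly $a/b^q$ values of $j_p$. The coordinates $j_l$ with $q<l<p$ take $a^{p-q-1}$ values in total. Since $a^{p-q}b^{-q}=a^pm^{-q}$, in both cases a block contains at most
\begin{equation}\label{eq:perblock}
(16\Lambda+1)^k(L+2)^k\,a^pm^{-k}
\end{equation}
listed cells.

We next bound the number $N(r)$ of blocks that contain a listed cell. Use the $1$-Lipschitz test function
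\[
g(y)=\Bigl(\frac1{4b}-\dist(y_1,\Sigma)\Bigr)_+ .
\]
If $\|x-X\|\ge3/(8b)$, then $R_1(x)\in\gamma/b+[3/(8b),4/(8b)]$ for an integer $\gamma$, so $g(R(x))=0$. Hence
\[
\E\int g(R(x))\,dx\le\frac1{4b}\Bigl(\frac3{4b}\Bigr)^p\le b^{-p-1}.
\]
Now take a block with a listed cell, and a witness for that cell. The points of the block within $1/(16Lb)$ of the witness have volume at least $(16Lb)^{-p}$. At these points, $\dist(r_1(x),\Sigma)\le h+1/(16b)\le1/(8b)$, so $g(r(x))\ge1/(8b)$. Summing over the disjoint blocks gives
\[
\int g(r(x))\,dx\ge\frac{N(r)}{8(16L)^p\,b^{p+1}}.
\]
By Eq.~\eqref{eq:test} and $\eps b^{p+1}\le\eps m\le1$,
\[
\E N(\hat R)\le8(16L)^p\bigl(1+\eps b^{p+1}\bigr)\le16(16L)^p.
\]
Multiplying by Eq.~\eqref{eq:perblock} bounds $\E|A(\hat R)|$ as claimed.
\end{proof}

\paragraph{The codebook.} Assume (B4) and $m\ge16$. Eq.~\eqref{eq:standing} gives $m^p\le\eps^{-p}$, so we can assign to the cells images $\varphi(t)$ at pairwise distance at least $1/2$. Let $R(x)=\varphi(T(X))$ for all $x$. In this target the treatment has no effect.

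\begin{lemma}\label{lem:code}
For the codebook, assume Eqs.~\eqref{eq:standing} and \eqref{eq:int}, and let $\N$ be $L$-Lipschitz. Then the matching list has size $C(1+L^p/m)$, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
Put $\rho=1/(16L)$, and let $Q_t$ be the set of treatments within $\rho$ of the closure of cell $t$. Define
\[
g(x,y)=\sum_t\mathbf 1\{x\in Q_t\}\bigl(\tfrac14-\|y-\varphi(t)\|\bigr)_+ .
\]
At most one term is nonzero at any $y$. The sum is therefore a maximum of functions that are $1$-Lipschitz in $y$, and is itself $1$-Lipschitz in $y$. In the target only the term $t=T(X)$ contributes, so
\[
\E\int g(x,R(x))\,dx\le\tfrac14(h+2\rho)^p.
\]
Let $r$ be $L$-Lipschitz and $t\in A(r)$. Every treatment $x$ within $\rho$ of a witness for $t$ lies in $Q_t$ and satisfies $\|r(x)-\varphi(t)\|\le h+1/16\le1/8$. The term $t$ thus contributes at least $\rho^p/8$ to $\int g(x,r(x))\,dx$. By Eq.~\eqref{eq:test},
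\[
\E|A(\hat R)|\le8\rho^{-p}\bigl(\tfrac14(h+2\rho)^p+\eps\bigr)=2(16Lh+2)^p+8\eps(16L)^p.
\]
The claim follows from $h^p\le h$ and $\eps\le h$.
\end{proof}

\subsection{Proof of Thms.~\ref{thm:fixed}, \ref{thm:trade}, and \ref{thm:info}}
\begin{proof}
We first prove the upper bounds. Those of Thm.~\ref{thm:fixed} are Lem.~\ref{lem:upper}(a) and (b). For Thm.~\ref{thm:trade}, part (a) suffices when $\eps L^p\le8^p$. Otherwise $L\ge\eps^{1/p}L>8$, so the integer $a$ in part (c) is at least $\eps^{1/p}L/8>1$. Then
\[
K(\eps,L)\le\Bigl(1+\frac8{\eps^{1+1/p}L}\Bigr)^p\le2^p\Bigl(1+\frac{8^p\eps^{-p}}{\eps L^p}\Bigr),
\]
which has the order in Eq.~\eqref{eq:trade}. The upper bound in Thm.~\ref{thm:info} holds because $\MI(\hat X;S)\le\log d$ when $S$ takes $d$ values.

We next prove the lower bounds. Let $K_0=\eps^{-\kappa}$ in the setting of Eq.~\eqref{eq:kappa}, and $K_0=\eps^{-p}/(1+\eps L^p)$ in that of Thm.~\ref{thm:trade}. In both cases $K_0\le\eps^{-p}$, and we have just shown that $K(\eps,L)=O(\max\{1,K_0\})$. Below, constants depend only on the parameters allowed in the respective theorem.

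Let $\delta$ be either $1/8$ or $1/\log(1/\eps)$. Let $m$ be the largest $(p+1)$th power of an integer not exceeding $\delta^2/(8p\eps)$. For small $\eps$, we have $\delta\le1/8$, the size conditions of App.~\ref{app:hard} hold, and
\[
2^{-p-1}\frac{\delta^2}{8p}\le\eps m\le\frac{\delta^2}{8p}.
\]
For Eq.~\eqref{eq:kappa}, use the cone if $L=1$ and the sawtooth if $L>1$. For Thm.~\ref{thm:trade}, use the codebook. By Lems.~\ref{lem:cone}--\ref{lem:code}, every $L$-Lipschitz $\eps$-approximation of the chosen target has a list of size $n$ with $m^p/n\ge c\,m^\kappa$ in the first setting, and $m^p/n\ge c\,m^p/(1+L^p/m)$ in the second. Since $\eps m\le1$ and $\kappa\le p$, both imply
\[
\frac{m^p}n\ge c\,(\eps m)^{p+1}K_0\ge c'\,\delta^{2p+2}K_0 .
\]
With $\delta=1/8$, Lem.~\ref{lem:list} gives $K(\eps,L)\ge c''K_0$. Together with $K(\eps,L)\ge1$, this proves Thms.~\ref{thm:fixed} and \ref{thm:trade}.

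With $\delta=1/\log(1/\eps)$, we have $4\delta\log K_0\le4p$, so Lem.~\ref{lem:list} gives
\[
\MI(\hat X;S)\ge\log K_0-O(\log\log(1/\eps)).
\]
Mutual information is nonnegative, so $K_0$ may be replaced here by $\max\{1,K_0\}$, and hence by $K(\eps,L)$. This proves Thm.~\ref{thm:info}.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:bounds}}
\begin{proof}
A $1$-Lipschitz model with $\hat I=0$ has $\hat R(x)\le\|x-\hat X\|$, and the cone attains equality. Thus $\Theta^*=\E F(X)$.

Let $m=\lfloor d^{1/p}\rfloor$, $\hat X=X$, and $U=T(X)$, and let $\hat R(x)$ be the distance from $x$ to cell $U$. This $d$-state model is $1$-Lipschitz and has the required observational law. Since $\hat R(x)\ge\|x-X\|-1/m$, we obtain $\Theta^*-\Theta_d\le2d^{-1/p}$.

Conversely, take any $\eps>\Theta^*-\Theta_d$. Then some $1$-Lipschitz $d$-state model has the required observational law and satisfies Eq.~\eqref{eq:mean}. Put $\delta=1/8$ and $m=\lfloor1/(512p\eps)\rfloor$. If $m\ge1$, Lems.~\ref{lem:list} and \ref{lem:cone} give $m\le Cd^{1/p}$, with $C$ depending only on $p$. This inequality also holds if $m=0$. Hence $1/(512p\eps)\le(C+1)d^{1/p}$, and letting $\eps$ decrease to $\Theta^*-\Theta_d$ completes the proof.
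\end{proof}

\subsection{Proof of Thm.~\ref{thm:one}}
\begin{proof}
If $L\ge5\eps^{-1-1/p}$, then $a\ge\lfloor2/\eps\rfloor\ge1/\eps$ in Lem.~\ref{lem:upper}(c), so one state suffices.

Conversely, suppose that an $L$-Lipschitz one-state model $\eps$-approximates the cone. Its mean response $u(x)=\E\hat R_1(x)$ is nonnegative and $L$-Lipschitz. Since $\hat X$ and $\hat R$ are independent, $\E u(\hat X)=\E\hat I_1\le\eps$. The set $B=\{x:u(x)\le2\eps\}$ therefore has $P(\hat X\in B)\ge1/2$. Under the optimal coupling, $P(\|X-\hat X\|>4\eps)\le1/4$. As $X$ is uniform, the closed $4\eps$-neighborhood of $B$ has volume at least $1/4$.

Choose a maximal subset of $B$ with pairwise distances at least $\eps$. The balls of radius $5\eps$ around its points cover that neighborhood, so it has at least $(10\eps)^{-p}/4$ points. The open balls of radius $\rho=\min\{\eps/2,1/(16L)\}$ around these points are disjoint, and on them $u\le2\eps+1/16\le1/8$. The target's mean response is $\E\|x-X\|\ge\E|x_1-X_1|\ge1/4$ everywhere. Since $W_1$ dominates the difference of means, Eq.~\eqref{eq:int} gives
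\[
\eps\ge\frac18\cdot\frac{(10\eps)^{-p}}4\,\rho^p,\qquad\text{that is,}\qquad\rho\le10\eps(32\eps)^{1/p}.
\]
The last expression is below $\eps/2$ by the assumption on $\eps$. Hence $\rho=1/(16L)$, and $L\ge\eps^{-1-1/p}/5120$.
\end{proof}

\section{Common Questions}
\begin{enumerate}
\item \textbf{Do the lower bounds apply to categorical treatments?}\\
No. With finitely many treatment values, taking $U=X$ as in Lem.~\ref{lem:upper}(a) is exact, so the number of states stays bounded as $\eps\to0$. The experiments of \citet{crz} use categorical treatments. Our results concern the continuous case of their theorem.

\item \textbf{Is one target hard at every accuracy?}\\
The cone is, and it proves the case $L=1$ of Thm.~\ref{thm:fixed}, Cor.~\ref{cor:bounds}, and Thm.~\ref{thm:one}. The sawtooth depends on $\eps$ and $L$, and the codebook depends on $\eps$. A particular target can need far fewer states than the worst case, as Example~1 shows for $L>1$.

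\item \textbf{Do the lower bounds rely on rarely observed treatments?}\\
No. In all three targets, the treatment is uniform on $[0,1]^p$.
\end{enumerate}

\end{document}
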